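# The Price of a Negative Weight: Exact Complexity of Runge–Kutta Methods on High-Resolution ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The general high-resolution model GM²-ODE contains no Hessian, so any ODE solver turns it into a first-order optimization method. We ask how fast this method is on smooth strongly convex functions with condition number $\kappa$. Explicit Runge–Kutta methods with nonnegative weights attain Nesterov's complexity $\kappa^{1/2}$. For methods such as Dormand–Prince and Fehlberg, whose quadrature rules have a negative weight, we find two other exponents. On the high-resolution ODE of Nesterov's method, their complexity under the best step size is $\Theta(\kappa^{3/4})$. When all four coefficients of the model are tuned as well, it is $\Theta(\kappa^{2/3})$. The upper and lower bounds match up to constant factors, and the exponents do not improve with the order of the solver. The upper bounds are global and need only a Lipschitz gradient.

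## 1 Introduction

High-resolution ODEs describe momentum methods through a Hessian-driven damping term (Shi et al., 2021). The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates* ([RHR]; see also Maskan et al., 2025) collects many of them in one model,

$$\begin{cases}\dot X_t=-m\nabla f(X_t)-n(X_t-V_t),\\ \dot V_t=-p\nabla f(X_t)-q(V_t-X_t),\end{cases}\qquad n,p>0,\quad m,q\ge0. \tag{GM²-ODE}$$

The choice

$$n=q=\sqrt\mu,\qquad p=1/\sqrt\mu,\qquad m=1/\sqrt L \tag{NAG-ODE}$$

gives the high-resolution ODE of Nesterov's accelerated gradient method (NAG). A semi-implicit Euler step then gives NAG itself.

Two features of this model prompt our question. It can be handed to a standard solver with only a gradient oracle. Also, its Hessian damping $m$ is a free coefficient, which does not appear in the continuous-time rate $e^{-qt}$ of [RHR, Theorem 3.2]. *For a given solver, what is the best rate that the model can deliver, and which $m$ delivers it?*

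Table 1 gives the answer. A negative weight limits the progress per step to a quantity proportional to $m/(h\kappa)$, where $h$ is the step size. This limit can be raised by increasing $m$ or decreasing $h$, but stability requires $mhL=O(1)$. The best compromise uses $\kappa^{1/6}$ times the Hessian damping of (NAG-ODE).

**Table 1:** Number of steps $1/(1-\rho)$ per constant-factor reduction of the error. Every entry is a two-sided bound.

| Runge–Kutta method | (NAG-ODE), $h=c/\sqrt L$, small fixed $c$ | (NAG-ODE), best $h$ | (GM²-ODE), best $m,n,p,q,h$ |
|---|---|---|---|
| Nonnegative weights (Euler, Heun, classical RK4) | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Order $\ge2$ with a negative node (Dormand–Prince, Fehlberg) | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{2/3}$ |

**Problem template and notation.** We minimize a $\mu$-strongly convex, $L$-smooth function $f$ on a real Hilbert space, with minimizer $x^*$, optimal value $f^*$ and $\kappa=L/\mu$. The *worst-case rate* $\rho$ of a scheme is the infimum of all $\varrho$ for which

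$$\|(X_k-x^*,V_k-x^*)\|\le C\varrho^k\|(X_0-x^*,V_0-x^*)\|$$

holds with $C$ independent of $k$, the space, $f$ and the initial state. Allowing only finite-dimensional spaces gives the same $\rho$, since finitely many steps take place in a finite-dimensional subspace.

We translate $x^*$ to $0$ and put $\nu=np+mq$ and

$$F=\nu h^2(f-f^*),\quad U=nh(V-X),\quad \sigma=\nu h^2\mu,\quad \ell=\nu h^2L,\quad \gamma=(n+q)h,\quad \theta=\frac{m}{\nu h}.$$

Then $F$ is $\sigma$-strongly convex and $\ell$-smooth. With time measured in steps, (GM²-ODE) reads

$$X'=U-\theta\nabla F(X),\qquad U'=-\gamma X'-\nabla F(X). \tag{1}$$

Note that $\theta\ell=mhL$, and that $\theta\gamma\le1$ exactly when $m\le p$.

**Runge–Kutta methods.** Fix an explicit $N$-stage method with matrix $A=(a_{ij})$, weights $b$ summing to one, and nodes $c=A\mathbf 1$. We assume throughout that $0<c_i\le1$ for $i\ge2$. Runge–Kutta methods commute with linear changes of variables, so one step on (GM²-ODE) is

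$$\begin{gathered}Y_i=X+\sum_ja_{ij}W_j,\qquad G_i=\nabla F(Y_i),\qquad W_i=U-\theta G_i-\sum_ja_{ij}(\gamma W_j+G_j),\\ X^+=X+\bar W,\qquad U^+=U-\gamma\bar W-\bar G,\end{gathered}\tag{2}$$

where $\bar W=\sum b_iW_i$ and $\bar G=\sum b_iG_i$.

The method has a *negative node* if $\sum_{i:\,c_i\equiv t\ (\mathrm{mod}\ 1)}b_i<0$ for some $t$. For the fifth-order Dormand–Prince method this sum is $-2187/6784$ at $t=8/9$. For the two methods of Fehlberg's 4(5) pair it is $25/216-1/5$ and $16/135-9/50$ at $t=0$.

Unless stated otherwise, constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $(A,b)$.

## 2 Related Work

Hessian-driven damping and its Hessian-free formulation go back to Alvarez et al. (2002). Shi et al. (2019), Zhang et al. (2021) and [RHR] obtained accelerated rates from Euler discretizations of such systems. These schemes evaluate one gradient per step, so the signs of quadrature weights play no role in them.

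Zhang et al. (2018) applied Runge–Kutta methods to a low-resolution ODE under higher-order smoothness. For Polyak's ODE, Zhang et al. (2019) showed that a method of order $j$ has complexity $O(\kappa^{(j+3)/(2j+2)})$, given bounds on the derivatives up to order $j+1$ and on the initial energy. Their result needs only quasi-strong convexity, and they asked whether convexity allows faster rates by direct discretization. Dobson et al. (2023) identified NAG as an additive Runge–Kutta scheme and discussed why most discretizations of Polyak's ODE should not be expected to accelerate.

On the side of lower bounds, Goujaud et al. (2023) used planar cycles to show that the heavy-ball method does not accelerate. Pokutta & Stellato (2026) and Pasechnyuk-Vilensky & Takáč (2026a) found exact rates for NAG and heavy ball through mixtures of spirals. The closest work is Pasechnyuk-Vilensky & Takáč (2026b), which extends this description to stationary linear methods with one gradient per step, and shows that accelerated momentum needs half a step of extrapolation. We borrow two ideas from these papers: self-similar mixtures of spirals, and spreading the frequencies so that the orbit does not return to its starting ray. What we add is a gradient component that varies between stages and cancels in the quadrature. It has no counterpart when there is one stage.

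Finally, nonnegative weights are a classical ingredient of nonlinear stability for Runge–Kutta methods (Burrage & Butcher, 1979). Our results measure the cost of their absence in optimization.

## 3 Convergence Analysis

### 3.1 Construction of the Lyapunov Function

Let $W=U-\theta\nabla F(X)$ be the velocity in (1). We use

$$\mathcal E=\underbrace{(2+\theta\gamma)F(X)+\tfrac12\|U\|^2+\tfrac12\|W\|^2}_{E}+\lambda\underbrace{\big(\langle X,U\rangle+\tfrac\gamma2\|X\|^2\big)}_{I}. \tag{3}$$

Keeping two kinetic terms follows Shi et al. (2021). The first dissipates $\theta\|\nabla F\|^2$. The second dissipates $\theta$ times the curvature of $F$ along the step, and this curvature controls how much the stage gradients can differ.

### 3.2 Convergence Rate

**Theorem 3.1** (Discrete Convergence). *There is $\eta>0$, depending only on the method, with the following property. Suppose that $0<m\le p$ and $h\le\eta\min\{m/\nu,\,1/(mL)\}$, and let*

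$$0<\lambda\le\eta\min\Big\{\gamma,\ \frac\sigma\gamma,\ \frac\theta\kappa\Big\}. \tag{4}$$

*Then $H=F(X)+\|U\|^2+\|W\|^2$ satisfies $H_k\le16(1-\lambda/4)^kH_0$ from every initial state. In particular, $1-\rho\ge\lambda/4$. If all weights are nonnegative, the term $\theta/\kappa$ may be dropped from (4).*

The proof is in Appendix A, together with those of the next two remarks.

**Remark 3.1.1** (Quadratics). For quadratic $f$, the bound on $H_k$ holds without the term $\theta/\kappa$, whatever the weights. Linear stability analysis therefore cannot detect this term.

**Remark 3.1.2** (Adaptive Steps). Suppose that $b_i\ge0$ whenever $c_i=1$, as for Dormand–Prince. Then the steps $h_k\in(0,h]$ may be chosen arbitrarily, and $f(X_k)-f^*$ decays at least like $\exp(-\frac{\lambda}{4h}\sum_{j<k}h_j)$.

## 4 Matching Lower Bounds

The next theorem shows that the term $\theta/\kappa$ is necessary. It places no restriction on the coefficients of the model or on the step size.

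**Theorem 4.1** (Lower Bound). *Let $M=1+\theta$ and $\tau=\max\{\gamma,\sqrt\sigma\}$, and suppose that $\rho<1$.*

*(a) For every method, $M\ell=O(1)$ and $1-\rho=O(\sigma/\tau)$.*

*(b) If the method has order at least two and a negative node, then also $1-\rho=O(M\tau^2/\ell)$.*

We prove this in Appendix B. The idea behind (b) is as follows. A negative node allows multipliers $\alpha_i\ge1$ with $\sum b_i\alpha_i=0$. Adding a multiple of $\alpha_iY_i$ to the $i$th stage gradient makes every stage see a more convex function, while the quadrature sees almost nothing. The extra convexity makes room for a trajectory whose slow components feel almost no net pull toward the minimizer.

**Corollary 4.1.1** (Exact Order of the Rate). *Take a method as in Theorem 4.1(b), with $m$ and $h$ as in Theorem 3.1. If $K^{-1}\le(n+q)/\sqrt{\nu\mu}\le K$, then, with constants that also depend on $K$,*

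$$1-\rho\asymp\min\Big\{h\sqrt{\nu\mu},\ \frac{m}{\nu h\kappa}\Big\}. \tag{5}$$

*Proof.* Here $\gamma\asymp\tau\asymp\sqrt\sigma$ and $M\asymp\theta$. Both theorems therefore give $\min\{\sqrt\sigma,\theta/\kappa\}$. ∎

**Corollary 4.1.2** (Best Possible Rates). *For a method as in Theorem 4.1(b),*

$$\sup_h\,(1-\rho)\asymp\kappa^{-3/4}\ \text{ on (NAG-ODE)},\qquad \sup_{m,n,p,q,h}(1-\rho)\asymp\kappa^{-2/3}\ \text{ on (GM²-ODE)}.$$

*For a method with nonnegative weights, both suprema are of order $\kappa^{-1/2}$.*

*Proof.* On (NAG-ODE) we have $1\le\nu\le2$ and $\tau\asymp\sqrt\sigma$. With $\bar h=h\sqrt L$, Theorem 4.1 bounds $1-\rho$ by a constant times

$$\min\{\bar h\kappa^{-1/2},\ (1+1/\bar h)\kappa^{-1}\}\le2\kappa^{-3/4}.$$

By (5), this order is attained at $\bar h=\frac\eta2\kappa^{-1/4}$.

For arbitrary coefficients with $\rho<1$, multiplying the bounds of Theorem 4.1 gives

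$$(1-\rho)^3=O\Big(\frac{\sigma^2}{\tau^2}\cdot\frac{M\tau^2}{\ell}\Big)=O\Big(\frac{M\ell}{\kappa^2}\Big)=O(\kappa^{-2}).$$

By (5), this order is attained at

$$n=q=\sqrt\mu,\qquad p=\frac1{\sqrt\mu},\qquad m=\frac{\kappa^{1/6}}{\sqrt L},\qquad h=\frac{\eta\,\kappa^{-1/6}}{2\sqrt L}. \tag{6}$$

For nonnegative weights, Theorem 3.1 on (NAG-ODE) with $\bar h=\eta/2$ gives $1-\rho\gtrsim\kappa^{-1/2}$. Theorem 4.1(a) gives the converse, because $\sigma/\tau\le\sqrt{\ell/\kappa}$. ∎

## 5 Discussion and Comparison

**Smaller steps can be faster.** For Dormand–Prince on (NAG-ODE), formula (5) reads $1-\rho\asymp\min\{\bar h/\sqrt\kappa,\ 1/(\bar h\kappa)\}$. Beyond $\bar h\asymp\kappa^{-1/4}$, a longer step makes less worst-case progress, although the method is far inside its stability region. At constant $\bar h$ it is no faster than gradient descent.

**The best ODE depends on the solver.** Under the friction condition of Corollary 4.1.1, a rate of order $\kappa^{-2/3}$ forces $\ell\gtrsim\kappa^{-1/3}$ and $M\gtrsim\kappa^{1/3}$ by Theorem 4.1. Since $M\ell=O(1)$, both are then determined up to constants, and they take the values given by (6). Thus (NAG-ODE) is an optimal member of the family for RK4, but it loses a factor $\kappa^{1/12}$ for Dormand–Prince.

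**Comparison with earlier Runge–Kutta rates.** The exponent of Zhang et al. (2019) is $7/10$ for RK4, under their bounds on higher derivatives and initial energy. On (GM²-ODE), RK4 attains the optimal exponent $1/2$ on all smooth strongly convex functions, and every method considered here attains $2/3$.

## 6 Conclusion and Future Directions

We determined the best worst-case rate of explicit Runge–Kutta methods on (GM²-ODE), up to constant factors, in two cases. The exponent is $1/2$ for nonnegative weights and $2/3$ for methods of order at least two with a negative node.

Our lower bound does not cover first-order methods, or methods whose negative weights are offset by positive ones at the same node modulo one. It also uses a constant step, an arbitrary initial state and unrestricted dimension. The exponents in a fixed dimension remain open.

## Appendix A: Proof of Theorem 3.1

The hypotheses say that $\theta\ge1/\eta$, $\theta\ell\le\eta$ and $\theta\gamma\le1$. Hence $\gamma\le\eta$ and $\ell\le\eta^2$. Implied constants below are independent of $\eta$, which we take sufficiently small. A superscript $+$ refers to the next step. Put

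$$g=\nabla F(X),\qquad B=\langle g^+-g,\bar W\rangle\ge0,\qquad \mathcal D=B+\|g\|^2+\gamma^2\|\bar W\|^2.$$

### A.1 Stage estimates

Regard the new point as stage $N+1$, with $a_{N+1,j}=b_j$ and $c_{N+1}=1$. Then $G_{N+1}=g^+$ and $W_{N+1}=W^+$. Let $d=\max_i\|W_i-W\|$ and $\delta=\max_i\|G_i-g\|$, over $i\le N+1$.

Since $\sum b_i=1$, we have $\bar W=W+O(d)$ and $Y_i=X+c_i\bar W+O(d)$. Cocoercivity, and monotonicity along the segment $[X,X^+]$, give $\|\nabla F(X+c_i\bar W)-g\|^2\le\ell B$. Together with (2),

$$\delta\le\sqrt{\ell B}+O(\ell d),\qquad d=O\big(\theta\delta+\|g\|+\gamma\|\bar W\|+\gamma d\big).$$

Substitute the first bound into the second and absorb the terms $O(\theta\ell+\gamma)d$. This gives $d=O((1+\theta\sqrt\ell)\sqrt{\mathcal D})$, and therefore

$$d^2=O(\eta\theta\mathcal D),\qquad \delta^2=O(\ell\mathcal D),\qquad \delta d=O(\mathcal D). \tag{7}$$

We next bound $\langle G_i-g,\bar W\rangle$, which vanishes for $i=1$. For $i\ge2$ we use monotonicity of $\nabla F$ between $Y_i$ and a second point.

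- The point $X$ gives the lower bound $-O(\delta d)$, since $c_i>0$.
- If $c_i<1$, the point $X^+$ gives the upper bound $B+O(\delta d)$.
- If $c_i=1$, we use $X^{++}$. Here $X^{++}-Y_i=\bar W^++O(d)$ and $\bar W^+-\bar W=O(d+d^+)$. This gives the upper bound $B+B^++O((\delta+\delta^+)(d+d^+))$.

Convexity gives $F(X^+)-F(X)\le\langle g,\bar W\rangle+B$. By (7), it follows that

$$F(X^+)-F(X)\le\langle\bar G,\bar W\rangle+O(\mathcal D+\mathcal D^+). \tag{8}$$

The term $\mathcal D^+$ is needed only if some stage has $c_i=1$ and $b_i<0$.

### A.2 Energy

The increment $W^+-W=-\gamma\bar W-\bar G-\theta(g^+-g)$ has norm at most $d$. Hence

$$\tfrac12\|W^+\|^2-\tfrac12\|W\|^2=-\gamma\|\bar W\|^2-\langle\bar G,\bar W\rangle-\theta B+O(d^2).$$

Similarly, $U=\bar W+\theta g+O(d)$ and $U^+-U=-\gamma\bar W-\bar G=O(\sqrt{\mathcal D})$ give

$$\tfrac12\|U^+\|^2-\tfrac12\|U\|^2=-\gamma\|\bar W\|^2-\langle\bar G+\theta\gamma g,\bar W\rangle-\theta\|g\|^2+O(\theta\delta\|g\|+d^2+\mathcal D).$$

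Both error terms are $O(\eta\theta\mathcal D)$. Add the two identities, and use (8), the convexity bound before it, and $\theta\gamma\le1$:

$$E^+-E\le-\gamma\|\bar W\|^2-\theta\mathcal D+O(\eta\theta\mathcal D+\mathcal D^+). \tag{9}$$

### A.3 The cross term

By (2),

$$I^+-I=-\langle X,\bar G\rangle+\langle\bar W,U^+\rangle+\tfrac\gamma2\|\bar W\|^2.$$

Strong convexity and (7) give

$$\langle X,\bar G\rangle\ge F(X)+\tfrac\sigma2\|X\|^2-O(\delta\|X\|)\ge F(X)-O(\kappa\mathcal D).$$

The vectors $U$, $U^+$ and $W$ are all $O(\|\bar W\|+\theta\sqrt{\mathcal D})$, so

$$I^+-I\le-H+O(\|\bar W\|^2+\theta^2\mathcal D+\kappa\mathcal D). \tag{10}$$

If all $b_i\ge0$, then (10) holds without $\kappa\mathcal D$. Indeed, $\langle G_i,Y_i\rangle\ge F(Y_i)\ge F(X)+\langle g,Y_i-X\rangle$, so

$$\langle G_i,X\rangle\ge F(X)-\langle G_i-g,Y_i-X\rangle\ge F(X)-O(\|\bar W\|^2+\mathcal D),$$

and we average with the weights $b_i$. If $F$ is quadratic, the same argument applies to the single point $\sum b_iY_i$, whose gradient is $\bar G$. This yields Remark 3.1.1.

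### A.4 Conclusion

By (4), $\lambda$ times the error in (10) is $O(\eta)(\gamma\|\bar W\|^2+\theta\mathcal D)$. For small $\eta$, (9) and (10) therefore give

$$\mathcal E^+-\tfrac\theta2\mathcal D^+\le\mathcal E-\tfrac\theta2\mathcal D-\lambda H.$$

It remains to compare $\mathcal E-\frac\theta2\mathcal D$ with $H$. First, $H/2\le E\le3H$. Next, $\lambda\le\eta\sqrt\sigma$ and $\lambda\gamma\le\eta\sigma$ give $\lambda I=O(\eta H)$. Finally,

$$\theta\mathcal D\le2\eta(\|\bar W\|^2+F(X)),\qquad \|\bar W\|^2\le2\|W\|^2+O(\eta\theta\mathcal D),$$

so $\theta\mathcal D=O(\eta H)$. Thus $H/4\le\mathcal E-\frac\theta2\mathcal D\le4H$, and the theorem follows. ∎

In the setting of Remark 3.1.2 the term $\mathcal D^+$ is absent, so $\mathcal E^+\le(1-\lambda/4)\mathcal E$. As a function of $(X,V)$, the quantity $\mathcal E/h^2$ depends on $h$ and $\lambda$ only through $\lambda/h$. All hypotheses persist when $(h,\lambda)$ is replaced by $(h_k,\lambda h_k/h)$, which proves the remark.

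## Appendix B: Proof of Theorem 4.1

### B.1 Quadratics

For $F(x)=\frac a2x^2$ with $a\in[\sigma,\ell]$, the map (2) has eigenvalues $R(s_\pm)$. Here $R(s)=1+s+\cdots$ is the stability polynomial, and $s_\pm$ are the roots of $s^2+(\gamma+\theta a)s+a$.

Since $\rho<1$, both roots lie in the bounded set $\{|R|\le1\}$. Their sum and product at $a=\ell$ give $M\ell=O(1)$. At $a=\sigma$, one root has modulus at least $\tau/2$, so the other has modulus at most $2\sigma/\tau$. This proves (a).

### B.2 Scales

Let $\epsilon>0$ be a small constant depending only on the method. All implied constants in the construction are independent of $\epsilon$.

If $\tau>\epsilon^7\ell/M$, then $\sigma/\tau\le\tau\le\epsilon^{-7}M\tau^2/\ell$, and (b) follows from (a). So assume that $\tau\le\epsilon^7\ell/M$, and set

$$\omega_+=\frac{\epsilon^2\sqrt\ell}M,\qquad \omega_*=\frac\tau{\epsilon^2},\qquad \omega_-=\frac{M\omega_*^2}{\epsilon^2\ell},\qquad r=\epsilon\omega_-=\frac{M\tau^2}{\epsilon^5\ell}.$$

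We construct a trajectory that decays exactly like $e^{-rk}$. Using $M\ell=O(1)$, we have $\sigma\le\ell/2$ and

$$\omega_-\le\tau\le\epsilon^3M\omega_+^2,\qquad \omega_*\le\epsilon^3\sqrt\ell\,\omega_+,\qquad M\omega_+=O(\epsilon^2),\qquad M\omega_*^2=O(\epsilon^2\omega_-). \tag{11}$$

Let $\mathcal T=\{k+c_i:k\ge0,\ 1\le i\le N\}$ be the set of stage times, and let $\Delta_0\in(0,1]$ be the least distance between two of its points. Let $b_-<0$ be the total weight of a negative node. Define the 1-periodic function $\alpha$ on $\mathcal T$ to equal $1+1/|b_-|$ at that node and $1$ elsewhere. Then

$$\alpha\ge1,\qquad \sum_ib_i\alpha(c_i)=0. \tag{12}$$

### B.3 One spiral

**Lemma B.1.** *Let $\omega\in[\omega_-,\omega_+]$ and $s=-r+\mathrm i\omega$. There are $\xi,U_0\in\mathbb C$, continuous in $\omega$, with the following properties. Put*

$$\beta(\omega,t)=\xi+\alpha(t)\,\omega_*^2\,(1+\mathrm ir/\omega).$$

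*Then $(X_k,U_k)=e^{sk}(1,U_0)$ solves (2) when the relation $G_i=\nabla F(Y_i)$ is replaced by*

$$G_{k,i}=\sigma Y_{k,i}+\beta(\omega,t)e^{st},\qquad t=k+c_i. \tag{13}$$

*Moreover,*

$$\xi=\omega^2-\sigma-\mathrm i\theta\omega^3+O(\tau\omega+M^2\omega^4),\qquad Y_{k,i}=e^{st}\big(1+O(\omega^2+M\omega_*^2)\big). \tag{14}$$

*Proof.* It suffices to treat $k=0$. Let $z=e^s$. The unknowns are $\xi$ and the vector $\mathbf W\in\mathbb C^N$ of stage velocities. They determine $\mathbf Y=\mathbf 1+A\mathbf W$, then $\mathbf G$ through (13), and then

$$\mathbf Z=\theta\mathbf G+A(\gamma\mathbf W+\mathbf G),\qquad U_0=z-1+b^\top\mathbf Z.$$

Equations (2) hold with $(X^+,U^+)=z(1,U_0)$ provided that

$$\mathbf W=(z-1)\mathbf 1-(\mathrm{Id}-\mathbf 1b^\top)\mathbf Z,\qquad b^\top\mathbf G=-(z-1)(U_0+\gamma). \tag{15}$$

This is a square linear system. Since $\gamma$ and $M\sigma$ are small and $M\omega_*^2=O(\omega)$, its first equation gives

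$$\mathbf G=O(|\xi|+\omega_*^2),\qquad \|\mathbf W\|+|U_0|=O(\omega+M|\xi|).$$

The second then gives $|\xi|=O(\omega^2+\omega_*^2)+O(M\omega)|\xi|$. As $M\omega$ is small, the same estimates show that the homogeneous system has only the zero solution. So (15) has a unique solution, continuous in $\omega$, and

$$\xi=O(\omega^2+\omega_*^2),\qquad \mathbf W=O(\omega),\qquad \mathbf G=\xi\mathbf 1+O(\omega^3+\omega_*^2).$$

The matrix $\mathrm{Id}-\mathbf 1b^\top$ annihilates $\mathbf 1$. Hence $\mathbf W=s\mathbf 1+O(\omega^2+M\omega_*^2)$, which proves the estimate for the stages.

By (12) and the order condition $b^\top c=\frac12$,

$$b^\top\mathbf G=\sigma+\xi(1+\tfrac s2)+O(\omega^4+\omega\omega_*^2),\qquad U_0+\gamma=z-1+(\theta+\tfrac12)\xi+O(\tau+M\omega^3).$$

Substituting into (15) gives

$$\xi(1+Ms)=-\sigma-s^2(1+s)+O(\tau\omega+M\omega^4).$$

Divide by $1+Ms$ and use $r\le\min\{\tau,\omega\}$ to obtain (14). ∎

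### B.4 The mixture

On $[\omega_-,\omega_+]$, define the measure

$$d\Pi=\frac{d\omega}{\omega^2(\omega^2+\omega_*^2)}+\frac{\epsilon}{M\omega_+^4}\,\delta_{\omega_+}.$$

By (11) and the definition of $\omega_-$,

$$\int\omega^4\,d\Pi=O(\epsilon/M),\qquad \int\omega_*^4\,d\Pi=O(\epsilon^2\ell/M). \tag{16}$$

We work in $L^2(\Pi;\mathbb C)$ with the real inner product $\operatorname{Re}\int\bar xy\,d\Pi$. For $t\in\mathcal T$, let $y(t)=e^{st}$ and $\zeta(t)=\beta(\cdot,t)e^{st}$, viewed as functions of $\omega$.

Lemma B.1 gives a sequence in this space whose stage at time $t=k+c_i$ is $Y_{k,i}=y(t)+e_{k,i}$. By (14), (16) and $M\ell=O(1)$,

$$\ell\|e_{k,i}\|^2=O(\epsilon/M)\,e^{-2rt}. \tag{17}$$

It remains to find a convex $(\ell-\sigma)$-smooth function with gradient $\zeta(t)$ at each of these stages.

Put $u=\operatorname{Re}\beta$ and $w=-\operatorname{Re}(\bar\beta s)$, so that $\operatorname{Im}\beta=(ru-w)/\omega$. The factor $1+\mathrm ir/\omega$ was chosen so that $w=r\operatorname{Re}\xi-\omega\operatorname{Im}\xi$ does not depend on $t$. By (14),

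$$u=\omega^2+\alpha(t)\omega_*^2+O(\epsilon^2)(\omega^2+\omega_*^2),\qquad w=\theta\omega^4+O(\tau\omega^2+r\sigma+M^2\omega^5). \tag{18}$$

The continuous part of $\Pi$ contributes

$$O\Big(M\omega_++\frac\tau{\omega_*}+\frac{r\sigma}{\omega_*^2\omega_-}\Big)=O(\epsilon^2)$$

to $\int|w|\,d\Pi$. The atom contributes $\epsilon\theta/M+O(\epsilon^3)$ to $\int w\,d\Pi$.

Let $S(t)=\int u\,d\Pi$. By (11), the atom contributes $O(\epsilon^4/\omega_-)$ to $S$. Therefore

$$\int w\,d\Pi=\frac{\epsilon\theta}M+O(\epsilon^2),\qquad 1-O(\epsilon^2)\le\omega_-S\le O(1),\qquad \int|ru-w|\,d\Pi=O(\epsilon). \tag{19}$$

We assign function values $\varphi(t)=\varphi_0e^{-2rt}$, where

$$2r\varphi_0=\int w\,d\Pi+\frac{\epsilon\Delta_0}{10M}.$$

Then $2\omega_-\varphi_0=(\theta+\Delta_0/10)/M+O(\epsilon)$, and the main term lies in $[\Delta_0/10,1]$. Hence

$$\varphi_0\asymp S-\varphi_0\asymp1/\omega_-. \tag{20}$$

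### B.5 Convexity with a margin

**Lemma B.2.** *For distinct $t,t'\in\mathcal T$, let $\Delta=t'-t$ and $D=\varphi(t')-\varphi(t)-\langle\zeta(t),y(t')-y(t)\rangle$. With $u=u(\cdot,t)$,*

$$e^{r(t+t')}D\gtrsim\int u\,(\cosh r\Delta-\cos\omega\Delta)\,d\Pi+\frac\epsilon M\cosh r\Delta. \tag{21}$$

*Proof.* Denote the left side by $\mathcal K$. Direct computation gives

$$\mathcal K=(S-\varphi_0)e^{r\Delta}+\varphi_0e^{-r\Delta}-\int\Big(u\cos\omega\Delta+\frac{ru-w}\omega\sin\omega\Delta\Big)d\Pi. \tag{22}$$

Let $J=\int u(1-\cos\omega\Delta)\,d\Pi$. Use $e^x\ge1+x$ in both exponentials, then the definition of $\varphi_0$ and (19):

$$\begin{aligned}\mathcal K&\ge J+\int(ru-w)\Big(\Delta-\frac{\sin\omega\Delta}\omega\Big)d\Pi-\frac{\epsilon\Delta_0|\Delta|}{10M}\\&\ge J-O(\epsilon)\min\{\omega_+\Delta^2,|\Delta|\}-\frac{\epsilon\Delta_0|\Delta|}{10M}.\end{aligned}\tag{23}$$

*Short lags: $\Delta_0\le|\Delta|\le1/\omega_+$.* We have $u\ge\omega^2/2$, and $1-\cos x\ge2x^2/5$ on $[-1,1]$. The atom alone therefore gives $J\ge\epsilon\Delta^2/(5M)$. The two subtracted terms in (23) total at most $(\frac12+O(\epsilon^2))J$.

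*Intermediate lags: $1/\omega_+\le|\Delta|\le\epsilon^{-1/2}/\omega_-$.* The continuous part gives

$$J\ge\frac{|\Delta|}2\int_{\omega_-|\Delta|}^{\omega_+|\Delta|}\frac{1-\cos x}{x^2}\,dx\gtrsim\min\{|\Delta|,1/\omega_-\}\ge\sqrt\epsilon\,|\Delta|.$$

For the middle inequality, integrate over $[x_0,2x_0]$ with $x_0=\max\{\frac12,\omega_-|\Delta|\}$. The subtracted terms in (23) are now $O(\sqrt\epsilon)J$.

In both ranges we obtain $\mathcal K\ge J/3$ and $J\gtrsim\epsilon/M$. Also $r|\Delta|\le\sqrt\epsilon$ and $r\le\omega_+$, so

$$S(\cosh r\Delta-1)=O(\epsilon r\Delta^2)=O(J).$$

This proves (21) in these ranges.

*Long lags: $|\Delta|\ge\epsilon^{-1/2}/\omega_-$.* The function

$$\omega\mapsto\frac{\omega^2+\alpha(t)\omega_*^2}{\omega^2(\omega^2+\omega_*^2)}$$

is positive and decreasing, because $\alpha\ge1$. By the second mean value theorem, its integral against $\cos\omega\Delta$ is $O(\omega_-^{-2}|\Delta|^{-1})=O(\sqrt\epsilon/\omega_-)$. The remainder in (18), the atom and the sine term contribute $O(\epsilon/\omega_-)$ to the integral in (22). By (20), $\mathcal K\gtrsim\cosh(r\Delta)/\omega_-$, which dominates the right side of (21). ∎

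The same margin controls gradient differences. We have

$$|e^{st'}-e^{st}|^2=2e^{-r(t+t')}(\cosh r\Delta-\cos\omega\Delta),\qquad |\xi|^2=O(\omega_+^2u)=O(\epsilon^4\ell u).$$

Split $\beta$ into $\xi$ and the term containing $\alpha$, and bound the latter by (16). Then (21) and (17) give

$$\|\zeta(t')-\zeta(t)\|^2=O(\epsilon\ell)\,D,\qquad \ell\|e_{k,i}\|^2=O(D)\quad\text{when }t'=k+c_i. \tag{24}$$

### B.6 The objective

We finish with the usual construction from smooth convex interpolation (cf. Taylor et al., 2017). Let $\ell'=\ell-\sigma\ge\ell/2$, and define

$$\psi_t(x)=\varphi(t)+\langle\zeta(t),x-y(t)\rangle+\frac{\|\zeta(t)\|^2}{2\ell'},\qquad \Psi=\sup_{t\in\mathcal T}\psi_t,$$

$$\Phi(x)=\min_{x'}\Big\{\Psi(x')+\frac{\ell'}2\|x-x'\|^2\Big\}.$$

The function $\Psi$ is convex and Lipschitz. Its Moreau envelope $\Phi$ is convex and $\ell'$-smooth, and $\nabla\Phi(x)=\zeta$ whenever $\zeta\in\partial\Psi(x-\zeta/\ell')$.

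Take a stage with time $t'=k+c_i$ and put $\hat Y=Y_{k,i}-\zeta(t')/\ell'$. For every $t\ne t'$, (24) gives

$$\psi_{t'}(\hat Y)-\psi_t(\hat Y)=D+\langle\zeta(t')-\zeta(t),e_{k,i}\rangle-\frac{\|\zeta(t')-\zeta(t)\|^2}{2\ell'}\ge(1-O(\sqrt\epsilon))D\ge0.$$

Thus $\psi_{t'}$ attains the supremum at $\hat Y$, and $\nabla\Phi(Y_{k,i})=\zeta(t')$. The argument also covers different stages that share the same time.

Letting $t'\to\infty$ in the last display gives $\psi_t(0)\le0$ for all $t$. Also $\psi_t\to0$ pointwise as $t\to\infty$, so $\Psi\ge0=\Psi(0)$. Hence

$$F=\Phi+\tfrac\sigma2\|\cdot\|^2$$

is $\sigma$-strongly convex and $\ell$-smooth, has minimizer $0$, and has the stage gradients (13).

Therefore $(X_k,U_k)=e^{sk}(1,U_0)$ is a trajectory of (2) for $f=F/(\nu h^2)$, and it satisfies $\|(X_k,V_k)\|=e^{-rk}\|(X_0,V_0)\|$. We conclude that $1-\rho\le r=\epsilon^{-5}M\tau^2/\ell$. Since $\epsilon$ depends only on the method, this proves (b). ∎
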